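# The Sharp Confidence Level of the VaR Bellman Operator under Sparse Dirichlet Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

The Value-at-Risk (VaR) Bellman operator of Lobo, Cousins, Zick and Petrik certifies the return of a policy with posterior probability $1-\delta$ by using the quantile level $\delta/S$ in each of $S$ states. We determine how far this level can be raised. We consider deterministic policies and independent Dirichlet transition rows on known supports, with all parameters at least a fixed $\kappa\in(0,1)$. Up to constants depending only on $\kappa$, we find the largest valid level as a function of $S$, $\delta$, the horizon $H=1/(1-\gamma)$ and the amount of data $N$ per row. For $\kappa=1/2$, the pseudo-count of the Jeffreys prior, it is $\delta/\min\{\sqrt S,K^{1/4}\}$, where $K=\max\{1,H/(\Lambda(N+\Lambda))\}$ and $\Lambda=\ln(1/\delta)$. For every fixed $\kappa$, a level of order $\delta(1-\gamma)^{1/4}$ is valid for any number of states. The exponent $1/4$ is optimal when $\kappa\le1/2$.

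## 1 Introduction

In Bayesian offline reinforcement learning, the percentile criterion scores a policy by the $\delta$-quantile of its return under the posterior [1]. Lobo et al. [2] bound this score from below by a dynamic program that replaces each Bellman backup with its posterior $\alpha$-quantile. Their method avoids credible regions, whose radius grows with the number of states. One dependence on that number remains, because a union bound over states sets $\alpha=\delta/S$.

The union bound treats one overestimated backup as a failure of the whole certificate. This seems wasteful, since the other backups usually have slack. However, the posterior draw that makes a backup bad can also make the agent revisit that state many times. The effect is strongest under sparse priors, whose pseudo-counts are below one. Their posteriors need not be log-concave, and they put substantial mass on nearly closed loops.

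**Our Contributions.** We address two questions: (a) *how much of the union bound is necessary under sparse priors?* and (b) *must the level depend on the number of states at all?*

Theorem 3.1 answers both with matching bounds for independent Dirichlet rows with parameters at least $\kappa\in(0,1)$. If the horizon is unrestricted, the factor $S$ can be reduced to order $S^{1-\kappa}$ and no further. If the horizon is fixed, the factor stops growing with $S$ and is $O(H^{1/4})$. It is bounded once every row has about $H/\ln(1/\delta)$ observations. The matching examples have one action and at most three successors per state. We also obtain the finite-sample performance bound of [2] at quantile levels that do not depend on $S$ (Corollary 3.4).

### 1.1 Related Work

Robust MDP methods for the percentile criterion divide $\delta$ among all state-action pairs [3, 4]. The closest result to ours is Proposition 3.2 of [2], which divides it among states. That result needs no independence and certifies all states at once. We certify the return from the initial distribution, which is what the criterion requires. We know of no published finite-sample improvement on the order $\delta/S$ for this operator.

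Nested risk recursions are also studied as Bayesian risk MDPs [5], including a quantile version for online learning [6]. Benyamine et al. [7] show that the percentile objective itself does not satisfy the corresponding Bellman equation. The uncertainty Bellman equation [8] aggregates local uncertainty without a union bound, but it bounds variances and assumes an acyclic MDP.

Our examples build on two known phenomena. Random walks in Dirichlet environments have heavy-tailed exit times from finite traps [9], and VaR can be superadditive for independent losses with infinite mean [10, 11]. Our main work is to prove that no MDP in the class, whatever its cycles and row dimensions, behaves worse than a collection of simple traps.

## 2 Preliminaries

Consider a finite MDP with initial distribution $\boldsymbol p_0$, discount $\gamma\in(0,1)$, horizon $H=1/(1-\gamma)$, and known reward vectors $\boldsymbol r_{s,a}$ indexed by the next state. The transition rows $\tilde P=(\tilde{\boldsymbol p}_{s,a})$ are drawn once from the posterior. Policies are stationary and deterministic, and $\rho(\pi,\tilde P)$ is the expected discounted return.

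**Percentile Criterion.** Let $\mathrm{VaR}_\alpha[X]=\sup\{t:\Pr[X\ge t]\ge1-\alpha\}$. For $\delta\in(0,1/2)$, the optimal percentile return is $\rho^\star=\max_\pi\mathrm{VaR}_\delta[\rho(\pi,\tilde P)]$.

**VaR Framework.** The operator of [2] is
$$(\mathcal T_\alpha\boldsymbol v)_s=\max_a\mathrm{VaR}_\alpha\big[\tilde{\boldsymbol p}_{s,a}^\top(\boldsymbol r_{s,a}+\gamma\boldsymbol v)\big].$$
It is a monotone contraction [2], with fixed point $\hat{\boldsymbol v}$. Fixing $a=\pi(s)$ gives an evaluation operator with fixed point $\hat{\boldsymbol v}^\pi$. Both fixed points are nondecreasing in $\alpha$.

**Valid Levels.** Let $\mathcal M(\kappa,S,H,N)$ be the class of instances with at most $S$ states, horizon $H$ and independent rows. Each row is Dirichlet on a known set of successors, with every parameter at least $\kappa$ and parameter sum at least $N$. Rows with one successor are allowed. A prior with pseudo-count $\kappa$ and at least $N$ observations per row gives such a posterior.

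A level $\alpha$ is *valid* if every instance in the class and every policy satisfy
$$\Pr\big[\rho(\pi,\tilde P)<\boldsymbol p_0^\top\hat{\boldsymbol v}^\pi\big]\le\delta. \tag{1}$$
Let $\alpha^\star$ be the supremum of the valid levels.

**Example 2.1.** The agent starts uniformly in one of $n$ states. State $j$ terminates with probability $U_j\sim\mathrm{Beta}(\eta,1)$ and reward $1-\varepsilon$. Otherwise it loops with reward $-\varepsilon$. With $\varepsilon=\alpha^{1/\eta}$, the VaR fixed point is zero.

As $\gamma\to1$, the true value of state $j$ tends to $1-\varepsilon/U_j$. A single $U_j<\varepsilon/n$ then outweighs all other states. The limiting failure probability is therefore at least $1-(1-\alpha n^{-\eta})^n$. For $\eta=1/2$, $n=100$ and $\alpha=0.05$, this exceeds $0.39$.

## 3 The Sharp Confidence Level

Define
$$\Lambda=\ln(1/\delta),\qquad K=\max\Big\{1,\frac{H}{\Lambda(N+\Lambda)}\Big\},\qquad\bar\kappa=\max\{\kappa,1/2\}.$$
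The following table defines the correction factor $B$, along with auxiliary exponents used in the proofs.

| Regime | $B$ | $\eta$ | $(\nu_1,\nu_2)$ |
|---|---|---|---|
| $S\le K^\kappa$ | $S^{1-\kappa}$ | $\kappa$ | $(1-\kappa,\,0)$ |
| $K^\kappa<S\le K^{\bar\kappa}$ | $S^{1-\ln S/\ln K}$ | $\ln S/\ln K$ | $(1-2\eta,\,\eta^2)$ |
| $S>K^{\bar\kappa}$ | $K^{\bar\kappa(1-\bar\kappa)}$ | $\bar\kappa$ | $(0,\,\bar\kappa(1-\bar\kappa))$ |

In each regime $\eta\in[\kappa,\bar\kappa]$, $\nu_1,\nu_2\ge0$, and
$$B=\min\{S,K^\eta\}^{1-\eta}=S^{\nu_1}K^{\nu_2},\qquad x(1-x)\le\nu_1x+\nu_2\quad\text{for all }x\ge\kappa. \tag{2}$$
In particular, $1\le B\le\min\{S^{1-\kappa},K^{1/4}\}$.

**Theorem 3.1 (Sharp Level).** *For each $\kappa\in(0,1)$ there are constants $c_\kappa,C_\kappa>0$ such that, for all integers $S\ge2$ and $N\ge0$, all $H>1$ and all $\delta\in(0,1/2)$,*
$$c_\kappa\,\frac{\delta}{B}\;\le\;\alpha^\star\;\le\;C_\kappa\,\frac{\delta}{B}.$$

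The theorem follows from two propositions, proved in the appendices. Fix a policy, drop the action from the notation, and let $\boldsymbol d^\top=\boldsymbol p_0^\top(I-\gamma\tilde P)^{-1}$ be the random occupancy vector. Every $\boldsymbol v$ satisfies
$$\rho(\pi,\tilde P)-\boldsymbol p_0^\top\boldsymbol v=\sum_sd_s\big(\tilde{\boldsymbol p}_s^\top(\boldsymbol r_s+\gamma\boldsymbol v)-v_s\big). \tag{3}$$

**Proposition 3.2 (Aggregation).** *Take an instance in $\mathcal M(\kappa,S,H,N)$ and a policy. Let $\xi_s=\tilde{\boldsymbol p}_s^\top\boldsymbol z_s$ for fixed vectors $\boldsymbol z_s$. If $\Pr[\xi_s<0]\le\alpha\le c_\kappa\delta/B$ for all $s$, then*
$$\Pr\Big[\sum_sd_s\xi_s<0\Big]\le\delta.$$

Applying this to (3) with $\boldsymbol v=\hat{\boldsymbol v}^\pi$ proves the left inequality of Theorem 3.1. The difficulty is that $d_s$ depends on all rows, including the one that determines $\xi_s$.

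**Proposition 3.3 (Hard Instance).** *For every $\alpha\in(C_\kappa\delta/B,1)$, some instance in $\mathcal M(\kappa,S,H,N)$ violates (1). It has one action, at most three successors per state, and rewards in $[-1,1]$. Its posterior arises from integer counts and symmetric Dirichlet priors with pseudo-count $\eta$.*

This proves the right inequality. Informally, a trap can outweigh $n$ other states only if the effective horizon $K$ is about $n^{1/\eta}$ or more. The failure probability is then amplified by $n^{1-\eta}=K^{\eta(1-\eta)}$, which is largest at $\eta=1/2$.

### 3.1 Performance Guarantees

**Corollary 3.4 (Performance).** *Take an instance in $\mathcal M(\kappa,S,H,N)$ and $0<\alpha\le c_\kappa\delta/B$. Let $\hat\pi$ be greedy for $\hat{\boldsymbol v}$, and put $\hat\rho=\boldsymbol p_0^\top\hat{\boldsymbol v}$ and $\hat{\boldsymbol w}_{s,a}=\boldsymbol r_{s,a}+\gamma\hat{\boldsymbol v}$. Then*
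$$\hat\rho\le\mathrm{VaR}_\delta[\rho(\hat\pi,\tilde P)]\le\rho^\star\le\hat\rho+H\max_{s,a}\Big(\mathrm{VaR}_{1-\alpha}[\tilde{\boldsymbol p}_{s,a}^\top\hat{\boldsymbol w}_{s,a}]-\mathrm{VaR}_{\alpha}[\tilde{\boldsymbol p}_{s,a}^\top\hat{\boldsymbol w}_{s,a}]\Big).$$

The corresponding bound in [2] uses tail levels of order $1/S$ on both sides. Here one may take $\alpha=c_\kappa\delta K^{-1/4}$ for any number of states and actions.

## 4 Comparison with the Union Bound

The table lists consequences of Theorem 3.1, up to constants depending on $\kappa$. The union bound gives $\delta/S$ in every row.

| Setting | Largest valid level |
|---|---|
| All horizons | $\delta/S^{1-\kappa}$ |
| All numbers of states, $\kappa\le1/2$ | $\delta/K^{1/4}$ |
| All numbers of states, $1/2<\kappa<1$ | $\delta/K^{\kappa(1-\kappa)}$ |
| Jeffreys prior on each support | $\delta/\min\{\sqrt S,K^{1/4}\}$ |
| $N\ge H/\ln(1/\delta)$ | $\delta$ |

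By the first row, no exponent of $S$ below one works for all Dirichlet priors and all horizons. By the second and third, the union bound is loose by an unbounded factor as $S$ grows with $\kappa$ and $\gamma$ fixed.

## 5 Conclusion

For independent Dirichlet rows with parameters at least $\kappa\in(0,1)$, the factor $B$ is the necessary and sufficient correction to the VaR Bellman operator, up to constants. We have not optimized these constants, so the theorem gives orders of growth rather than a numerical rule. The examples use known sparse supports, and narrower classes of posteriors may allow larger levels.

## Appendix A. Reduction to a Single Row

Throughout the appendices, $c$ and $C$ are positive constants that depend only on $\kappa$ and may change between lines. We write $x^\pm=\max\{\pm x,0\}$.

Work in the setting of Proposition 3.2. The supports are fixed, so the set of states with $d_s>0$ is almost surely nonrandom. Discard the other states. If every $\xi_s$ vanishes identically, there is nothing to prove. Otherwise $W=\sum_sd_s|\xi_s|>0$ almost surely, and we put $x_s=d_s\xi_s/W$.

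**Lemma A.1.** *There are random variables $\epsilon_s\in[|x_s|,1]$ with the following properties.*

*(a) $\sum_{s:x_s\ne0}|x_s|\,\epsilon_s^{\kappa-1}\le2/\kappa$.*

*(b) For each $s$, the other rows determine a number $b\ge0$ and vectors $\boldsymbol\ell,\boldsymbol\beta$, indexed by the successors of $s$, such that $b/H\le\beta_i\le\min\{b,\ell_i\}$ and, whenever $\xi_s\ne0$,*
$$x_s=\frac{\xi_s}{|\xi_s|+\tilde{\boldsymbol p}_s^\top\boldsymbol\ell},\qquad\epsilon_s=\frac{|\xi_s|+\tilde{\boldsymbol p}_s^\top\boldsymbol\beta}{|\xi_s|+\tilde{\boldsymbol p}_s^\top\boldsymbol\ell}.$$

*Proof.* Fix the transition matrix and kill the chain with probability $1-\gamma$ before each transition. Let $\mathsf P$ and $\mathsf P_i$ be its laws from $\boldsymbol p_0$ and from state $i$. Let $\tau_s\ge0$ be the hitting time of $s$, let $h_s=\mathsf P(\tau_s<\infty)$, and let $g_s$ be the expected number of visits to $s$ starting from $s$. Then $d_s=h_sg_s$. For $j\ne s$ define
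$$q_{js}=\frac{\mathsf P(\tau_j<\tau_s)}{h_j}\in[0,1],\qquad\text{and set}\qquad\epsilon_s=|x_s|+\sum_{j\ne s}q_{js}|x_j|.$$

(a) Since $1-q_{js}=\mathsf P(\tau_s<\tau_j<\infty)/h_j$,
$$(1-q_{js})+(1-q_{sj})\le\frac{\mathsf P(\tau_s<\infty,\ \tau_j<\infty)}{\min\{h_s,h_j\}}\le1.$$
Thus $q_{js}+q_{sj}\ge1$. For $\epsilon>0$ let $X=\sum_{s:\epsilon_s\le\epsilon}|x_s|$. Then
$$\epsilon X\ge\sum_{s:\epsilon_s\le\epsilon}|x_s|\epsilon_s\ge X^2/2,$$
so $X\le2\epsilon$. Because $\sum_s|x_s|=1$, the sum in (a) is at most $1+\int_1^\infty2y^{-1/(1-\kappa)}dy\le2/\kappa$.

(b) Let $d_j^{(s)}$ and $g_j^{(s)}$ be the expected numbers of visits to $j$ before $\tau_s$, starting from $\boldsymbol p_0$ and from $j$ respectively. Let $u_i$ be the expected sum of $|\xi|$ over the states visited before $\tau_s$, starting from $i$. Put
$$b=h_s^{-1}\sum_{j\ne s}d_j^{(s)}|\xi_j|.$$
None of these quantities depends on row $s$. Splitting the trajectory at its visits to $s$ gives
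$$W=bh_s+d_s\big(|\xi_s|+\gamma\tilde{\boldsymbol p}_s^\top\boldsymbol u\big),\qquad\frac{h_s}{d_s}=1-\gamma\sum_i\tilde p_{s,i}\mathsf P_i(\tau_s<\infty).$$
The formula for $x_s$ follows with $\ell_i=b(1-\gamma\mathsf P_i(\tau_s<\infty))+\gamma u_i$.

The strong Markov property gives
$$\frac{g_j^{(s)}}{g_j}=1-\mathsf P_j(\tau_s<\infty)\,\mathsf P_s(\tau_j<\infty)=\frac{g_s^{(j)}}{g_s}.$$
Since $q_{js}d_j=\mathsf P(\tau_j<\tau_s)g_j$ and $d_j^{(s)}=\mathsf P(\tau_j<\tau_s)g_j^{(s)}$, we obtain
$$\frac{q_{js}d_j}{d_s}=\frac{d_j^{(s)}}{h_s\,g_s^{(j)}}=\frac{d_j^{(s)}}{h_s}\Big(1-\gamma\sum_i\tilde p_{s,i}\mathsf P_i(\tau_s<\tau_j)\Big).$$
The formula for $\epsilon_s$ follows with
$$\beta_i=h_s^{-1}\sum_{j\ne s}d_j^{(s)}|\xi_j|\big(1-\gamma\mathsf P_i(\tau_s<\tau_j)\big)\in[b/H,b].$$
Finally, $q_{js}\le1$ implies $\tilde{\boldsymbol p}_s^\top\boldsymbol\beta\le\tilde{\boldsymbol p}_s^\top\boldsymbol\ell$ for every value of row $s$ with the given support. Hence $\beta_i\le\ell_i$. ∎

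## Appendix B. Sums of Gamma Variables

Let $G_i$ be independent unit-scale gamma variables with shapes $\theta_i\ge\kappa$. Put $\bar G=\sum_iG_i$ and $\bar\theta=\sum_i\theta_i$. A *gamma sum* is a variable $Y=\sum_iy_iG_i$ with real coefficients. We use five elementary facts.

**(G1)** The vector $(G_i/\bar G)_i$ is Dirichlet with parameters $\theta_i$ and is independent of $\bar G$.

**(G2)** For $u_i>-1$, we have $\mathbb Ee^{-\sum u_iG_i}=\prod(1+u_i)^{-\theta_i}$. Tilting the law by this exponential replaces each $G_i$ by $G_i/(1+u_i)$.

**(G3)** For $u_i>-1$, a change of variables gives
$$\Pr[Y<x]=\prod_i(1+u_i)^{\theta_i}\;\mathbb E\Big[e^{-\sum u_iG_i};\ \sum_i(1+u_i)y_iG_i<x\Big].$$

**(G4)** For real $u$ and $v\ge0$, we have $\Pr[G_i>u+v]\ge ce^{-2v}\Pr[G_i>u]$. If $\theta_i\ge1$, this holds because the hazard rate is at most one. Otherwise the hazard rate is decreasing, so the ratio is at least $\Pr[G_i>v]\ge ce^{-2v}$.

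**(G5)** $\Pr[|Y|\ge\|Y\|_2/2]\ge c$. Indeed, the fourth cumulant $6\sum\theta_iy_i^4$ is at most $6\,\mathrm{Var}(Y)^2/\kappa$. Hence $\|Y\|_4\le C\|Y\|_2$, and the Paley–Zygmund inequality applies.

We also use Yamazato's theorem [12]: *every self-decomposable law on $\mathbb R$ is unimodal.* Gamma laws are self-decomposable, and this property is preserved by real scaling and independent sums. Every nonzero gamma sum therefore has a unimodal density. The next lemma uses this in place of log-concavity.

**Lemma B.1.** *There is $\Lambda_0=\Lambda_0(\kappa)\ge3$ with the following property. Let $F(x)=\Pr[Y<x]$ for a gamma sum $Y$. If $F(x)\le e^{-\Lambda'}F(x+\Lambda'w)$ for some $x\in\mathbb R$, $w>0$ and $\Lambda'\ge\Lambda_0$, then*
$$F(x-r)\le e^{1-r/(8w)}F(x)\qquad\text{for all }r\ge0.$$

*Proof.* We may assume $F(x)>0$. The hypothesis then forces $Y\not\equiv0$, so $Y$ has a density $f$.

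If $y_i<0$, conditioning on the other coordinates and using (G4) gives $F(x)\ge ce^{-2\Lambda'w/|y_i|}F(x+\Lambda'w)$. Choose $\Lambda_0$ so that $c\ge e^{-\Lambda_0/2}$. The hypothesis then implies $|y_i|\le4w$. By (G2), the function $e^{-y/(8w)}f(y)$ is proportional to the density of a gamma sum, and so it is unimodal.

Suppose its mode lies to the left of $x-8w$. Then for each $j\ge1$, the interval $[x+8w(j-1),x+8wj)$ has probability at most $e^jF(x)$ under $f$. Summing over $j\le\lceil\Lambda'/8\rceil$ gives $F(x+\Lambda'w)\le e^{\Lambda'/8+2}F(x)$. This contradicts the hypothesis, since $\Lambda'\ge3$.

Hence $e^{-y/(8w)}f(y)$ is nondecreasing on $(-\infty,x-8w)$. It follows that $F(x-8w-r)\le e^{-r/(8w)}F(x)$ for all $r\ge0$, which implies the claim. ∎

Now let $Z=\sum z_iG_i$ and $L=\sum\ell_iG_i$, with $\ell_i\ge0$. Let $\mathbb E_\lambda$ and $\Pr_\lambda$ refer to the law tilted by $e^{-\lambda L}$. Define
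$$\Psi(t)=\Pr[Z+tL<0],\qquad\phi(\lambda)=\mathbb Ee^{-\lambda L},\qquad\sigma(\lambda)^2=\mathbb E_\lambda Z^2,\qquad m(\lambda)=\sum_i\theta_i\min\{1,\lambda\ell_i\}.$$
Since $L\ge0$, every event $E$ satisfies $\Pr[E]\ge\phi(\lambda)\Pr_\lambda[E]$. By (G2), $\mathbb E_\lambda[\lambda L]\le m(\lambda)$.

**Lemma B.2.** *Let $\lambda,t>0$ satisfy $m(\lambda)\le2$ and $t\ge2\kappa^{-1/2}\lambda\sigma(\lambda)$. Put $\zeta=t/\lambda$, $Y=Z+tL$ and $F(x)=\Pr[Y<x]$. Then $F(5\zeta)\ge\phi(\lambda)/2$, and*
$$\Psi(rt)\le Cr^{-m(\lambda)}\Psi(t)\qquad\text{for all }r\ge1.$$

*Proof.* We omit the argument $\lambda$. We have $\mathbb E_\lambda|Y|\le\sigma+2\zeta\le5\zeta/2$, so Markov's inequality gives the first claim.

Under the tilt, $Z$ has coefficients $\bar z_i=z_i/(1+\lambda\ell_i)$, and $|\bar z_i|\le\sigma/\sqrt\kappa\le\zeta/2$. Using $-\ln(1+x)\le-x+x^2$ for $x\ge-1/2$, we get
$$\mathbb Ee^{-Y/\zeta}=\phi\prod_i(1+\bar z_i/\zeta)^{-\theta_i}\le\phi\,e^{\sigma/\zeta+\sigma^2/\zeta^2}\le e\phi.$$
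Thus $F(-(\Lambda_0+2)\zeta)\le e^{-\Lambda_0}F(5\zeta)$. Lemma B.1 applies with $w=(\Lambda_0+7)\zeta/\Lambda_0\le4\zeta$. Together with monotonicity of $F$, it yields
$$F(-x)\le Ce^{-x/(32\zeta)}F(0)\qquad(x\ge0). \tag{4}$$

Write $r=1+2v$, $V=vtL$, $\omega_i=\min\{1,\lambda\ell_i\}$ and $u_i=v\omega_i/64$. The bound on $\bar z_i$ gives $|z_i|\le t\max\{\ell_i,1/\lambda\}$. The coefficients $y_i=z_i+t\ell_i$ therefore satisfy $y_i\omega_i\le2t\ell_i$. Consequently,
$$\sum_iu_iy_iG_i\le V,\qquad\sum_iu_iG_i\le\frac V{64\zeta},\qquad\prod_i(1+u_i)^{\theta_i}\ge(1+v/64)^m,$$
where the last bound is Bernoulli's inequality. By (G3),
$$\mathbb E\big[e^{-V/(64\zeta)};\ Y+V<-x\big]\le(1+v/64)^{-m}F(-x).$$

If $Y+2V<0$ and $64j\zeta\le V<64(j+1)\zeta$, then $Y+V<-64j\zeta$. Summing over $j\ge0$ and using (4) gives
$$\Psi(rt)=\Pr[Y+2V<0]\le(1+v/64)^{-m}\sum_{j\ge0}e^{j+1}F(-64j\zeta)\le C(1+v/64)^{-m}F(0).$$
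The claim follows because $F(0)=\Psi(t)$, $1+v/64\ge r/128$ and $m\le2$. ∎

## Appendix C. Proofs of Proposition 3.2 and Corollary 3.4

**Lemma C.1.** *Suppose $\bar\theta\ge N$. Let $Z,L,M$ be gamma sums with coefficients $\boldsymbol z\ne0$, $\boldsymbol\ell$ and $\boldsymbol\beta$, where $b/H\le\beta_i\le\min\{b,\ell_i\}$ for some $b\ge0$. Put*
$$\mu=\frac1S+\mathbb E\,\frac{|Z|}{(|Z|+L)^\kappa(|Z|+M)^{1-\kappa}}.$$
*There is $c_0=c_0(\kappa)>0$ such that, if $\Pr[Z<0]\le\alpha\le c_0\delta/B$, then*
$$\mathbb E\,\frac{Z^-}{|Z|+L}\le C\alpha B\mu.$$

*Proof.* The left side equals $\int_0^\infty\Psi(t)(1+t)^{-2}dt$ and is at most $\alpha$. Let $C_0\ge1$ be the constant fixed in Step 2. We may assume $C_0\mu<1$, which excludes $\boldsymbol\ell=0$.

Rescale $Z,L,M,b$ by a common factor so that $\mathbb EL=\kappa$. Then $\ell_i\le1$, so $m(\lambda)=\kappa\lambda$ on $[0,1]$ and $m\ge\kappa$ on $[1,\infty)$. For $\lambda\ge1$ put $J(\lambda)=\exp\int_1^\lambda m(y)\,dy/y$. Since $-(\ln\phi)'(y)\le m(y)/y$, we have
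$$\phi(\lambda)\ge\frac1{eJ(\lambda)}. \tag{5}$$

**Step 1: the range of scales.** Let $\lambda_1$ be the smallest $\lambda\ge1$ at which one of the following holds:

- (a) $C_0\mu J(\lambda)=1$;
- (b) $m(\lambda)=2$;
- (c) $\lambda b\ge K$.

It is finite because $J(\lambda)\ge\lambda^\kappa$. Put $\lambda_0=\min\{1/b,\lambda_1\}$, with $1/0=\infty$, and $k(\lambda)=\min\{1,\lambda/\lambda_0\}$. For $\lambda\in[1,\lambda_1]$,
$$C_0\mu J(\lambda)\le J(\lambda)/J(\lambda_1)\le(\lambda/\lambda_1)^\kappa\le k(\lambda)^\kappa. \tag{6}$$

**Step 2: Lemma B.2 applies at every scale.** Fix $\lambda\in[1,\lambda_1]$ and let $u=\lambda\sigma(\lambda)$. We have $M\le L$ and $\mathbb E_\lambda[\lambda L]\le2$. Also
$$\mathbb E_\lambda M\le\sum_i\theta_i\min\{1/\lambda_0,\ell_i\}=m(\lambda_0)/\lambda_0\le2/\lambda_0.$$
Hence $\mathbb E_\lambda[\lambda M]\le2k$. By (G5) and Markov's inequality, the event
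$$\{\lambda|Z|\ge u/2,\ \ \lambda L\le C,\ \ \lambda M\le Ck\}$$
has tilted probability at least $c$.

The integrand in $\mu$ is scale invariant, increasing in $|Z|$, and decreasing in $L$ and $M$. Therefore
$$\mu\ge\frac{c\,\phi(\lambda)\,u}{(u+1)^\kappa(u+k)^{1-\kappa}}\ge c\,\phi(\lambda)\min\{1,u^\kappa,uk^{\kappa-1}\}.$$
These constants do not depend on $C_0$. By (5), we can fix $C_0$ so that the minimum is strictly less than $C_0\mu J(\lambda)$. By (6), this forces $u<k$, and the minimum is then its third term. Thus $u\le C_0\mu Jk^{1-\kappa}$, and Lemma B.2 applies at $\lambda$ with
$$t(\lambda)=2\kappa^{-1/2}C_0\,\mu\,J(\lambda)\,k(\lambda)^{1-\kappa}.$$
This function is increasing, and
$$\frac{d\ln t}{d\ln\lambda}=m(\lambda)+(1-\kappa)\mathbf 1\{\lambda<\lambda_0\}\le3.$$

**Step 3: combining the scales.** The function $m$ is piecewise linear, with breakpoints $1/\ell_i$. At most $2/\kappa$ of them lie in $[1,\lambda_1]$, because $m(\lambda_1)\le2$. On a linear piece $[\lambda',\lambda'']$, the difference $m(y)-m(\lambda')$ is at most $y$ times the slope. Hence
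$$\int_{\lambda'}^{\lambda''}\big(m(y)-m(\lambda')\big)\,d\ln t(y)\le3\big(m(\lambda'')-m(\lambda')\big).$$
These errors sum to at most $6$. Start from $\Psi(t(1))\le\alpha$ and apply Lemma B.2 at the left end of each piece. This gives
$$\Psi(t(\lambda))\le C\alpha\exp\Big(-\int_1^\lambda m\,d\ln t\Big)\qquad(1\le\lambda\le\lambda_1).$$

Multiply by $J(\lambda)$. The exponent becomes an integral against $dy/y$. Its integrand is $m(\kappa-m)\le0$ below $\lambda_0$ and $m(1-m)$ above $\lambda_0$. By (2),
$$J(\lambda)\Psi(t(\lambda))\le C\alpha E(\lambda),\qquad E(\lambda):=\exp\int_1^\lambda\big(\nu_1m(y)+\nu_2\big)\mathbf 1\{y\ge\lambda_0\}\frac{dy}y. \tag{7}$$

We have $J(\lambda_1)\le1/\mu\le S$. The interval $[\max\{1,\lambda_0\},\lambda_1]$ is either a single point or a subset of $[1/b,K/b]$. Thus
$$E(\lambda_1)\le S^{\nu_1}K^{\nu_2}=B. \tag{8}$$

By (7), $t(\lambda)\Psi(t(\lambda))\le C\alpha\mu\,k^{1-\kappa}E$. The derivative of $\ln(k^{1-\kappa}E)$ with respect to $\ln\lambda$ is at least $\kappa(1-\kappa)$, since $\nu_1\kappa+\nu_2\ge\kappa(1-\kappa)$. With $t_1=t(\lambda_1)$, we conclude that $t_1\Psi(t_1)\le C\alpha B\mu$ and
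$$\int_0^{t_1}\Psi(t)\,dt\le\alpha\,t(1)+C\alpha\mu\int_1^{\lambda_1}k^{1-\kappa}E\,\frac{d\lambda}\lambda\le C\alpha B\mu.$$

**Step 4: the remaining tail.** It suffices to show that $\int_{t_1}^\infty\Psi(t)(1+t)^{-2}dt\le Ct_1\Psi(t_1)$. In case (a), $t_1\ge1$ and monotonicity of $\Psi$ is enough. In case (b), Lemma B.2 gives $\Psi(rt_1)\le Cr^{-2}\Psi(t_1)$, which is also enough.

In case (c), let $Y,F,\zeta$ be as in Lemma B.2 at $(\lambda_1,t_1)$. By (5), (7) and (8),
$$F(0)\le C\alpha B\,\phi(\lambda_1)\le Cc_0e^{-\Lambda}\phi(\lambda_1).$$
Let $\varepsilon=\bar\theta/(\bar\theta+\Lambda/2)$. Applying (G3) with all $u_i=\varepsilon-1$ gives
$$F(5\varepsilon\zeta)\ge\varepsilon^{\bar\theta}F(5\zeta)\ge e^{-\Lambda/2}\phi(\lambda_1)/2.$$
For small enough $c_0$, Lemma B.1 therefore applies with $x=0$, $\Lambda'=\Lambda_0+\Lambda/2$ and
$$w=\frac{5\varepsilon\zeta}{\Lambda'}\le\frac{20\,\bar\theta\,\zeta}{\Lambda(N+\Lambda)}.$$

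Condition (c) gives $t_1\ell_i\ge t_1b/H\ge\zeta K/H\ge w/(20\bar\theta)$ for every $i$. By (G1), $Y/\bar G$ is independent of $\bar G$. By (G5), $\Pr[\bar G\ge\bar\theta/2]\ge c$. So for $r\ge0$,
$$\Psi((1+r)t_1)\le\Pr\Big[\frac Y{\bar G}<-\frac{rw}{20\bar\theta}\Big]\le CF(-rw/40)\le Ce^{-r/320}\Psi(t_1).$$
Integrating over $r$ completes the proof. ∎

**Proof of Proposition 3.2.** If $\sum_sd_s\xi_s<0$, then $\sum_sx_s^->1/2$. States with $\xi_s\equiv0$ contribute nothing. For any other state $s$, condition on the remaining rows and represent row $s$ by (G1). Lemmas A.1(b) and C.1 give, after averaging over the remaining rows,
$$\mathbb Ex_s^-\le C\alpha B\big(1/S+\mathbb E[|x_s|\epsilon_s^{\kappa-1}]\big).$$
By Markov's inequality and Lemma A.1(a), the failure probability is at most $2C\alpha B(1+2/\kappa)$. This is at most $\delta$ when $c_\kappa\le c_0$ is small enough. ∎

**Proof of Corollary 3.4.** The first inequality is (1), because $\hat{\boldsymbol v}=\hat{\boldsymbol v}^{\hat\pi}$. The second holds by the definition of $\rho^\star$.

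For the third, let $\Delta$ be the maximum in the statement. Fix a policy $\pi$ and put
$$\xi_s=\Delta+\hat v_s-\tilde{\boldsymbol p}_{s,\pi(s)}^\top\hat{\boldsymbol w}_{s,\pi(s)}.$$
The fixed-point equation gives $\Delta+\hat v_s\ge\mathrm{VaR}_{1-\alpha}[\tilde{\boldsymbol p}_{s,\pi(s)}^\top\hat{\boldsymbol w}_{s,\pi(s)}]$, so $\Pr[\xi_s<0]\le\alpha$. Proposition 3.2, identity (3) and $\sum_sd_s=H$ then give
$$\Pr[\rho(\pi,\tilde P)>\hat\rho+H\Delta]\le\delta<1-\delta.$$
Hence $\mathrm{VaR}_\delta[\rho(\pi,\tilde P)]\le\hat\rho+H\Delta$. ∎

## Appendix D. Proof of Proposition 3.3

All constants below are uniform over $\eta\in[\kappa,\bar\kappa]$. Scaling the rewards by a positive factor does not affect (1), so we ignore their range. Let $n=\lfloor c_1\min\{S,K^\eta\}\rfloor$. The constant $c_1\le1/3$ and an integer $n_0\ge1$ are fixed in Step 2.

If $n<n_0$, then $B\le C$ by (2). Use one initial state that either loops or terminates, with posterior $\mathrm{Dir}(\eta+N,\eta)$. Choose its two rewards so that the expected one-step reward is negative with posterior probability $\alpha$. Then $\hat{\boldsymbol v}=0$ and the failure probability equals $\alpha$. This exceeds $\delta$ once $C_\kappa\ge B$.

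Now suppose $n\ge n_0$. Then $K>1$, so $K=H/(\Lambda(N+\Lambda))$.

**The instance.** There are $2n+1\le S$ states: $1,\dots,n$, their twins $1',\dots,n'$, and an absorbing state $o$. The initial state is uniform on $1,\dots,n$. Each twin $j'$ returns to $j$.

Put $N'=N+\lceil5\Lambda\rceil$ and $\varepsilon=5\Lambda/N'\le1$. State $j$ has successors $(o,j,j')$, rewards $(R,\varepsilon,-D)$ and posterior $\mathrm{Dir}(\eta,\eta+N',\eta)$. This posterior results from observing $N'$ self-loops. All other rewards are zero.

By (G1), the values $X_j$ of the states $j$ are independent copies of
$$X=\frac{RG_1+\varepsilon G_2-DG_3}{G_1+(G_2+(1+\gamma)G_3)/H},$$
where $G_1,G_2,G_3$ have shapes $\eta,\eta+N',\eta$. At the level $\alpha_0=\Pr[X<0]$, the VaR fixed point is zero. At larger levels it is nonnegative. It therefore suffices to choose $R,D>0$ such that
$$\alpha_0\le C\delta/B\qquad\text{and}\qquad\Pr\Big[\sum_jX_j<0\Big]>\delta.$$
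We will use $\Pr[G_1<x]\le Cx^\eta$ for all $x>0$, and $\Pr[G_1<x]\ge cx^\eta$ for $x\le1$.

**Step 1: the gains.** Since $\mathbb E[\varepsilon G_2]\le7\Lambda$, Jensen's inequality gives $\Pr[\varepsilon G_2/G_1>y]\le C(\Lambda/y)^\eta$. Because $\eta\le\bar\kappa<1$, integrating this tail gives
$$\mathbb E\min\{1,\varepsilon G_2/(yG_1)\}\le C(\Lambda/y)^\eta.$$
A sum of $n$ copies of $\varepsilon G_2/G_1$ thus exceeds $y$ with probability at most $Cn(\Lambda/y)^\eta$.

Set $T=C_1\Lambda n^{1/\eta}$ and $R=T/(2n)$. Since $X^+\le R+\varepsilon G_2/G_1$, a large constant $C_1\ge14$ ensures
$$\Pr\Big[\sum_jX_j^+>T\Big]\le0.1. \tag{9}$$

**Step 2: one large loss.** For $D\in[1,T]$, put
$$Q(D)=\Pr[DG_3>\varepsilon G_2],\qquad\psi(D)=nQ(D)(D/T)^\eta.$$
By (G4), $\Pr[DG_3-\varepsilon G_2>2D]\ge cQ(D)$. By (G1), the event defining $Q(D)$ is independent of $G_2+G_3$, whose mean is at most $3N'$. Markov's inequality therefore gives a constant $C_2$ such that
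$$\Pr[DG_3-\varepsilon G_2>2D,\ \ G_2+G_3\le C_2N']\ge cQ(D).$$

We have $n^{1/\eta}\le c_1K$ and $N'\le7(N+\Lambda)$. Choose $c_1$ small enough that $2C_2TN'\le H$. On the last displayed event, if also $G_1<D/(2T)$, then
$$(R+T)G_1-(DG_3-\varepsilon G_2)+\frac{T(G_2+(1+\gamma)G_3)}H<D-2D+1\le0.$$
This says that $X<-T$. Hence $n\Pr[X<-T]\ge c_2\psi(D)$ for a constant $c_2\in(0,1]$.

At the lower endpoint, using $1+\varepsilon/2\ge(3/2)^\varepsilon$,
$$\psi(1)\le Q(1)\le\mathbb Ee^{(G_3-\varepsilon G_2)/2}\le2(2/3)^{5\Lambda}\le2\delta^2\le\delta.$$
At the upper endpoint, $T\ge14\Lambda$ gives $\psi(T)\ge n\Pr[G_3>1]/2\ge cn$. Choose $n_0$ so that $cn_0\ge1/c_2$. By continuity, we can fix $D\in[1,T]$ with $\psi(D)=2\delta/c_2$. Then
$$\Pr[X<-T]\ge2\delta/n. \tag{10}$$

**Step 3: the level is small.** The hazard rate of $G_3$ is at least one, because $\eta<1$. Given that it is positive, $G_3-\varepsilon G_2/D$ is therefore stochastically dominated by a unit exponential variable. Using (2) in the last step,
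$$\alpha_0\le C\,\mathbb E\Big[\big((DG_3-\varepsilon G_2)^+/R\big)^\eta\Big]\le CQ(D)(D/R)^\eta\le C\psi(D)\,n^{\eta-1}\le C\delta/B.$$

**Step 4: the certificate fails.** By (10), we can choose events $A_j\subseteq\{X_j<-T\}$, each determined by row $j$ and of probability exactly $2\delta/n$. The return is negative whenever $A_j$ occurs and $\sum_{i\ne j}X_i^+\le T$. Split according to the first $j$ for which $A_j$ occurs. Independence and (9) give
$$\Pr\Big[\sum_jX_j<0\Big]\ge\sum_{j=1}^n\frac{2\delta}n\Big[\Big(1-\frac{2\delta}n\Big)^{j-1}-0.1\Big]\ge1-e^{-2\delta}-0.2\,\delta>\delta.$$
The last step uses $1-e^{-x}\ge0.63x$ on $[0,1]$. ∎
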